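\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathcal}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hx}{\widehat{x}}

\begin{document}

\title{A Short Proof of Optimality for Dynamical Lossy Source Coding with Feedforward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shayevitz introduced a deterministic protocol for lossy source coding with feedforward, in which the decoder iterates piecewise affine maps of the unit interval. His theorem says that, suitably tuned, the protocol approaches the rate-distortion function of every discrete memoryless source under every bounded distortion measure. The original proof, given in outline, rests on the coding theorem for posterior matching. We give a short and complete proof that uses no channel coding result: one bounded martingale shows that a random trajectory is typical, and one union bound shows that its initial point can be rounded. The maps must have no common interior fixed point, which is arranged by ordering the reconstruction alphabet. Countably infinite alphabets are first truncated.
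\end{abstract}

\section{Introduction}
An information source can be generated by iterating a map from a random starting point and recording which parts of the state space are visited. A description of the starting point then serves as a description of the source sequence. For maps of an interval this gives lossless codes related to arithmetic coding, see \cite{vallee}. Shayevitz \cite{shayevitz} obtained lossy codes by using a map of the square and describing only one coordinate of the starting point.

His codes operate with \textit{feedforward}. The encoder sees a block $Y^n$ of i.i.d.-$P_Y$ symbols and sends one of at most $2^{nR}$ indices. The decoder forms its $k$th output $\widehat X_k$ from the index and from the past source symbols $Y^{k-1}$. For a distortion measure $d:\m{X}\times\m{Y}\to[0,d_{\max}]$, the distortion of the code is
\[
D_n=n^{-1}\sum_{k=1}^n\E\, d(\widehat X_k,Y_k).
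\]
The least rate compatible with distortion $D$ is the same as without feedforward \cite{weissman,martinian}, namely
\[
R(D)=\inf\{I(X;Y)\,:\,Y\sim P_Y,\ \E\, d(X,Y)\le D\}.
\]
The benefit of feedforward is that explicit codes can approach this limit. Martinian and Wornell \cite{martinian} built one from lossless compressors and shapers. The main result of \cite{shayevitz}, Theorem 2 there, is that the dynamical protocol is another.

The proof in \cite{shayevitz} imports the theorem of Shayevitz and Feder \cite{pm} that \textit{posterior matching}, a scheme for channel coding with feedback, achieves the mutual information. It then bounds a differential entropy to reach a contradiction, and ends with a typicality step whose details are omitted. The imported theorem, originally proved with iterated function systems and the ergodic theory of Markov chains, has since been revisited. Li and El Gamal \cite{li} and Shayevitz and Feder \cite{rpm} found simpler proofs for variants that add a random shift at every step, and so no longer use the deterministic maps of \cite{shayevitz}. Mesa, Ma, Gorantla and Coleman \cite{mesa} showed, by martingale convergence and change of measure, that the unshifted scheme is optimal exactly when its state process is ergodic. These works concern channel coding and do not address the other two steps. We know of no later proof of the source coding theorem for this protocol.

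In this paper we prove that theorem directly, for the same encoder and decoder. The channel coding theorem and the entropy argument are not needed, and the typicality step is proved in full. The deepest tool is the convergence of bounded martingales. From the proof in \cite{shayevitz} we keep one observation, that only $O(n)$ quantization cells straddle a change in the decoder's output.

\section{Preliminaries}
We follow the notation of \cite{shayevitz}, except that the unit interval $\m{I}=[0,1]$ is closed. Logarithms are to base $2$. The set $\m{T}_{n,\eps}(P)$ consists of the sequences of length $n$ in which the frequency of every letter is within $\eps$ of its probability under $P$. Three textbook facts are used.
\begin{enumerate}[(F1)]
\item If a random variable $V$ has a continuous c.d.f.\ $F$, then $F(V)$ is uniform over $\m{I}$.
\item A bounded martingale converges almost surely (a.s.).
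\item If $V_1,V_2,\ldots$ have a common mean and $|\mathrm{Cov}(V_k,V_{k+n})|\le c_n$ for all $k\geq1$, $n\geq0$, with $c_n\to0$, then $n^{-1}\sum_{k\le n}V_k$ tends to that mean in probability. (This is Chebyshev's inequality.)
\end{enumerate}

We next recall the dynamical source of \cite{shayevitz}. Fix a distribution $P_{XY}$ over finite alphabets, and an order on $\m{X}$. Write $Y=\xi(X,Z)$, where $Z$ is independent of $X$ and has a finite alphabet $\m{Z}$. Any such representation will do; for instance, $Z$ may list one sample from $P_{Y|X}(\cdot|i)$ for each $i\in\m{X}$. Letters of probability zero are deleted from all three alphabets, but $P_{XY}$ may have zero entries. The source $\m{S}$ consists of the following.
\begin{itemize}
\item A partition of $\m{I}$ into intervals $\Pi^0_i$ of lengths $P_X(i)$, placed from left to right in the order of $\m{X}$, and a partition into intervals $\Pi^1_j$ of lengths $P_Z(j)$. A shared endpoint may be given to either neighbor. We set $\sigma_0=i$ on $\Pi^0_i$ and $\sigma_1=j$ on $\Pi^1_j$.
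\item For each $y\in\m{Y}$, the map
\begin{equation}\label{eq:T}
T_0(\theta,y)=\int_0^\theta\frac{P_{Y|X}(y\,|\,\sigma_0(t))}{P_Y(y)}\,dt .
\end{equation}
It is continuous, non-decreasing and affine on each $\Pi^0_i$. Its value at the right end of $\Pi^0_i$ is $\Prob(X\le i\,|\,Y=y)$, and it fixes $0$ and $1$.
\item A map $T_1$ that stretches each $\Pi^1_j$ affinely over the unit interval.
\end{itemize}
An initial state $(\theta_1,\phi_1)\in\m{I}^2$ evolves by
\begin{gather*}
x_k=\sigma_0(\theta_k),\qquad z_k=\sigma_1(\phi_k),\qquad y_k=\xi(x_k,z_k),\\
\theta_{k+1}=T_0(\theta_k,y_k),\qquad \phi_{k+1}=T_1(\phi_k),
\end{gather*}
and is said to \textit{emit} $y^n$. The symbol $z_k=z_k(\phi_1)$ depends on $\phi_1$ alone.

Indexed capital letters denote these sequences when $(\Theta_1,\Phi_1)$ is uniform over $\m{I}^2$. The points $\phi_1$ that produce a given word $z^n$ form an interval of length $\prod_kP_Z(z_k)$. Hence $Z_1,Z_2,\ldots$ are i.i.d.-$P_Z$ and independent of $\Theta_1$.

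\section{Lossy Coding with Feedforward}

\subsection{Motivation}
A decoder that knew $\Theta_1$ exactly could use the feedforward to reproduce $X^n$. Two things must therefore be shown. The first is that $X^n$ is a good reconstruction of $Y^n$. This needs an argument, since the $X_k$ are dependent: if all the maps $T_0(\cdot,y)$ fix a point $t$, a trajectory that starts in $[0,t]$ never leaves it. We will see that such points are the only obstacle.

The second is that $\Theta_1$ can be rounded to a grid of mesh $2^{-nR}$ without changing $X^n$. Rounding can do harm in only $O(n)$ cells, and the posterior density at $\Theta_1$ is about $2^{nI(X;Y)}$. So these cells are negligible once $R>I(X;Y)$. The channel coding theorem says that the posterior is concentrated, whereas here we only need to know that it is not too concentrated.

\subsection{Memoryless Sources}
Call $\m{S}$ \textit{fixed-point free} if no $t\in(0,1)$ satisfies $T_0(t,y)=t$ for all $y$. This holds under the hypotheses of \cite[Theorem 1]{shayevitz}. The idea of enforcing it by rearranging the inputs comes from \cite{pm,variants}.

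\begin{lemma}\label{lem:order}
If $X$ and $Y$ are dependent, then $\m{S}$ is fixed-point free for some order on $\m{X}$.
\end{lemma}
\begin{proof}
Choose $y$ for which $P_{Y|X}(y|i)$ is not constant in $i$, and order $\m{X}$ so that it is non-increasing. Then $T_0(\cdot,y)$ is concave, is not affine, and fixes $0$ and $1$. Hence $T_0(t,y)>t$ on $(0,1)$.
\end{proof}

For a sequence $y^n$, define
\[
G_0(\theta)=\theta,\qquad G_k(\theta)=T_0(G_{k-1}(\theta),y_k),\qquad \hx_k(\theta)=\sigma_0(G_{k-1}(\theta)).
\]
All these functions are non-decreasing in $\theta$. We suppress their dependence on $y^n$; in probabilistic statements they are built from $Y^n$. By induction on $n$,
\begin{equation}\label{eq:emit}
(\theta,\phi)\text{ emits }y^n\quad\Longleftrightarrow\quad \xi(\hx_k(\theta),z_k(\phi))=y_k\ \text{ for all }k\le n,
\end{equation}
and in that case its trajectory has $x^n=\hx^n(\theta)$ and $\theta_{n+1}=G_n(\theta)$.

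The next lemma is the basic identity of posterior matching \cite{pm}. Here it is just the chain rule.

\begin{lemma}\label{lem:post}
The sequence $Y^n$ is i.i.d.-$P_Y$. Given $Y^n=y^n$, the point $\Theta_1$ has c.d.f.\ $G_n$ and density
\[
L_n(\theta)=\prod_{k=1}^n\frac{P_{Y|X}(y_k\,|\,\hx_k(\theta))}{P_Y(y_k)} .
\]
Consequently, $\Theta_{n+1}=G_n(\Theta_1)$ is uniform and independent of $Y^n$.
\end{lemma}
\begin{proof}
The function $G_n$ is continuous and piecewise affine, and fixes $0$ and $1$. By (\ref{eq:T}) and the chain rule, $G_n'=L_n$ outside a finite set (on a piece where some $G_k$ is flat, both sides vanish). By (\ref{eq:emit}),
\[
\Prob(\Theta_1\le t,\,Y^n=y^n)=\int_0^t\prod_{k=1}^nP_{Y|X}(y_k\,|\,\hx_k(\theta))\,d\theta=G_n(t)\prod_{k=1}^nP_Y(y_k).
\]
Taking $t=1$ gives the law of $Y^n$, and dividing by it gives the conditional c.d.f. The last claim is (F1), applied given $Y^n$.
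\end{proof}

\begin{lemma}\label{lem:lln}
If $\m{S}$ is fixed-point free, the empirical distribution of $(X^n,Z^n)$ tends to $P_{XZ}$ in probability.
\end{lemma}
\begin{proof}
Fix $t\in\m{I}$. The sequence $S_n=G_n(t)=\Prob(\Theta_1\le t\,|\,Y^n)$ is a bounded martingale, so it converges a.s.\ to a limit $S$ of mean $t$. Now $S_n=T_0(S_{n-1},Y_n)$, and a.s.\ every letter $y$ occurs infinitely often among the $Y_n$. By continuity, $T_0(S,y)=S$ for every $y$. Thus $S\in\{0,1\}$ a.s., and $\Prob(S=1)=t$.

Given $Y^n$, the events $\{\Theta_1\le t\}$ and $\{G_n(\Theta_1)\le t\}$ have probabilities $S_n$ and $t$. One of them contains the other, because $G_n$ is non-decreasing. Therefore
\begin{equation}\label{eq:mix}
\Prob(\Theta_1\le t,\ \Theta_{n+1}\le t)=\E\min(S_n,t)\ \longrightarrow\ \E\min(S,t)=t^2 .
\end{equation}
Each $\Theta_k$ is uniform and, being a function of $(\Theta_1,Z^{k-1})$, is independent of $(Z_k,Z_{k+1},\ldots)$. So $(\Theta_k,\Theta_{k+n})$ has the same law as $(\Theta_1,\Theta_{n+1})$. By (\ref{eq:mix}) and (F3), the fraction of $k\le n$ with $\Theta_k\le t$ tends to $t$ in probability. Applying this at both ends of $\Pi^0_i$ shows that the frequency of $i$ in $X^n$ tends to $P_X(i)$.

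Finally, $Z_k$ is independent of $(X^k,Z^{k-1})$, so the variables
\[
\ind\{X_k=i\}\big(\ind\{Z_k=j\}-P_Z(j)\big),\qquad k=1,2,\ldots
\]
have mean zero and are uncorrelated. Their average tends to zero by (F3). Hence the frequency of $(i,j)$ tends to $P_X(i)P_Z(j)$.
\end{proof}

The first paragraph of this proof recovers the known fact that the posterior concentrates when there are no fixed points \cite{pm}. Martingale convergence was applied to such posteriors in \cite{waeber,mesa}, and their concentration is related to ergodicity and mixing in \cite{mesa}. The identity in (\ref{eq:mix}) is what lets us avoid ergodic theory.

Now fix $\delta>0$ and $\eps\in(0,\frac12)$, and let $R=I(X;Y)+\delta$. Cut $\m{I}$ into $M=\lfloor2^{nR}\rfloor$ open \textit{cells} $\m{J}_m$ of equal length, with midpoints $a_m$. Let
\[
\Delta_n^\eps(y^n)=\{\theta\,:\,\eps<G_n(\theta)<1-\eps\}
\]
be the interval obtained by pulling $(\eps,1-\eps)$ back along $y^n$. Call $\m{J}_m$ \textit{good} for $y^n$ if $\m{J}_m\subseteq\Delta_n^\eps(y^n)$ and, for some $\phi$, the state $(a_m,\phi)$ emits $y^n$ and its trajectory satisfies $(x^n,z^n)\in\m{T}_{n,\eps}(P_{XZ})$.

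\begin{lemma}\label{lem:good}
If $\m{S}$ is fixed-point free, the probability that no cell is good for $Y^n$ tends to zero.
\end{lemma}
\begin{proof}
Let $\lambda_n=2^{n(I(X;Y)+\delta/2)}$, and let $A_n$ be the event that $(X^n,Z^n)\in\m{T}_{n,\eps}(P_{XZ})$ and $L_n(\Theta_1)\le\lambda_n$. The quantity $n^{-1}\log L_n(\Theta_1)$ is the average, along $(X^n,Z^n)$, of the function
\[
(i,j)\mapsto\log\frac{P_{Y|X}(\xi(i,j)\,|\,i)}{P_Y(\xi(i,j))}.
\]
This function is finite, as the numerator is at least $P_Z(j)$, and its mean under $P_{XZ}$ is $I(X;Y)$. So $\Prob(A_n)\to1$ by Lemma \ref{lem:lln}.

Write $\Delta=\Delta_n^\eps(Y^n)$. Let $B$ be the union of the cells on which at least one of the functions $\hx_1,\ldots,\hx_n,\ind_\Delta$ is not constant. Each $\hx_k$ is monotone and so accounts for at most $|\m{X}|-1$ cells, and $\ind_\Delta$ accounts for at most two. The set $B$ is determined by $Y^n$, so Lemma \ref{lem:post} gives\footnote{Truncating a likelihood ratio in this way is a classical device, see e.g.\ \cite{shannon}.}
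\begin{equation}\label{eq:union}
\Prob(A_n,\ \Theta_1\in B)\le\E\int_BL_n(\theta)\,\ind\{L_n(\theta)\le\lambda_n\}\,d\theta\le\frac{(n|\m{X}|+2)\,\lambda_n}{M}\ \longrightarrow\ 0 .
\end{equation}

Almost surely $\Theta_1$ lies in some cell $\m{J}_m$. If $A_n$ occurs and $\Theta_1\in\Delta\setminus B$, this cell is good. Indeed, $\m{J}_m\subseteq\Delta$ and $\hx^n(a_m)=\hx^n(\Theta_1)=X^n$, so by (\ref{eq:emit}) the state $(a_m,\Phi_1)$ emits $Y^n$ with the same typical pair $(X^n,Z^n)$.

The event $N_n$ that no cell is good depends on $Y^n$ only. By Lemma \ref{lem:post} it is independent of $\{\Theta_1\in\Delta\}=\{\eps<\Theta_{n+1}<1-\eps\}$. Hence
\[
(1-2\eps)\,\Prob(N_n)=\Prob(N_n,\ \Theta_1\in\Delta)\le\Prob(A_n^c)+\Prob(A_n,\ \Theta_1\in B)\ \longrightarrow\ 0 .\qedhere
\]
\end{proof}

In our notation, the protocol of \cite{shayevitz} reads as follows.\footnote{The requirement that $(a_m,\phi)$ emit $y^n$ is explicit in Lemma 4 of \cite{shayevitz}, and implicit in the listing of the encoder there.}

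\medskip
\noindent\underline{Encoder}
\begin{enumerate}[(a)]
\item From $y^n$, find the interval $\Delta_n^\eps(y^n)$.
\item Send the least $m$ for which $\m{J}_m$ is good, or $m=1$ if there is none.
\end{enumerate}
\noindent\underline{Decoder}
\begin{enumerate}[(a)]
\item Start from $\theta_1=a_m$.
\item For $k=1,\ldots,n$: output $\sigma_0(\theta_k)$, learn $y_k$, and move to $\theta_{k+1}=T_0(\theta_k,y_k)$.
\end{enumerate}

The rate is at most $I(X;Y)+\delta$, and the output is $\hx^n(a_m)$. If $\m{J}_m$ is good, the output is the first component of a pair $(x^n,z^n)\in\m{T}_{n,\eps}(P_{XZ})$ with $y_k=\xi(x_k,z_k)$ for all $k$. Its average distortion is then at most $\sum_{i,j}(P_{XZ}(i,j)+\eps)\,d(i,\xi(i,j))$. Otherwise the distortion is at most $d_{\max}$. By Lemma \ref{lem:post}, the sequence $Y^n$ in Lemma \ref{lem:good} has the law of the source being compressed. So whenever $\m{S}$ is fixed-point free,
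\begin{equation}\label{eq:dist}
\limsup_{n\to\infty}D_n\le\E\, d(X,Y)+\eps\,|\m{X}||\m{Z}|\,d_{\max}.
\end{equation}
It remains to choose the parameters.

\begin{theorem}[{\cite[Theorem 2]{shayevitz}}]\label{thm:main}
Consider a discrete memoryless source and a bounded distortion measure. Let $R(D)<\infty$ and $\eta>0$. One can choose $P_{X|Y}$, the order on $\m{X}$, $\delta$ and $\eps$ so that, for all large $n$, the protocol has rate at most $R(D)+\eta$ and distortion at most $D+\eta$. If an alphabet is countably infinite, the protocol is run on a finite truncation of it.
\end{theorem}
\begin{proof}
Choose $P_{X|Y}$ with $\E\, d(X,Y)\le D$ and $I(X;Y)\le R(D)+\eta/2$, and set $\delta=\eta/2$. Suppose the alphabets are finite. If $X$ and $Y$ are dependent, order $\m{X}$ by Lemma \ref{lem:order} and take $\eps$ small in (\ref{eq:dist}). If they are independent, some letter $i$ has $\E\, d(i,Y)\le D$. Take $X\equiv i$ instead; the decoder then always outputs $i$.

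For countable alphabets, map all letters outside a large finite set to one fixed letter, in each alphabet. This gives finite-valued $X',Y'$ that differ from $X,Y$ with probability at most $\gamma$ each, where $\gamma>0$ is as small as we wish. Then $I(X';Y')\le I(X;Y)$ and $\E\, d(X',Y')\le D+2\gamma d_{\max}$. Both terminals can compute $Y_k'$ from $Y_k$, so the finite case applies to $P_{X'Y'}$. Measuring distortion against $Y_k$ in place of $Y'_k$ adds at most $\gamma d_{\max}$.
\end{proof}

\subsection{Omitting the Search}
The proof of Theorem \ref{thm:main} is complete, and we add one by-product. A footnote in \cite{shayevitz} suggests, without proof, that the encoder could pick a cell in $\Delta_n^\eps(y^n)$ at random. In fact it may pick any.

\begin{proposition}
Let the alphabets be finite and $\m{S}$ be fixed-point free. If the encoder sends an arbitrary cell contained in $\Delta_n^\eps(y^n)$ whenever one exists, then $D_n\to\E\, d(X,Y)$.
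\end{proposition}
\begin{proof}
Fix $i\in\m{X}$, $y\in\m{Y}$ and $\eta>0$, and put $p=\Prob(X\le i,Y=y)$. Let $f_n(\theta)$ be the fraction of $k\le n$ with $\hx_k(\theta)\le i$ and $Y_k=y$. It is non-increasing in $\theta$, and $f_n(\Theta_1)\to p$ in probability by Lemma \ref{lem:lln}. The event $\{\Theta_{n+1}\le\eps\}$ has probability $\eps$, is independent of $Y^n$, and places $\Theta_1$ to the left of $\Delta=\Delta_n^\eps(Y^n)$. Hence
\[
\eps\,\Prob\Big(\sup_{\Delta}f_n>p+\eta\Big)\le\Prob\big(f_n(\Theta_1)>p+\eta\big)\ \longrightarrow\ 0 .
\]
The event $\{\Theta_{n+1}\ge1-\eps\}$ likewise gives $\Prob(\inf_\Delta f_n<p-\eta)\to0$. Taking differences in $i$, the empirical distribution of $(\hx^n(\theta),Y^n)$ tends to $P_{XY}$ in probability, uniformly over $\theta\in\Delta$. By Lemma \ref{lem:good}, $\Delta$ contains a cell with probability tending to one. Since $d$ is bounded, the claim follows.
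\end{proof}

\section{Conclusions}
For discrete memoryless sources with bounded distortion, the optimality of the protocol of \cite{shayevitz} comes down to two estimates, the decay of correlations (\ref{eq:mix}) and the union bound (\ref{eq:union}). Both use the monotonicity of the maps, and neither requires $P_{XY}$ to be strictly positive. The argument gives no speed of convergence, because the martingale limit in Lemma \ref{lem:lln} comes without one. A quantitative form of (\ref{eq:mix}) would turn it into a bound for finite block lengths.

\begin{thebibliography}{11}

\bibitem{vallee}
B.~Vall\'ee,
``Dynamical sources in information theory: Fundamental intervals and word prefixes,''
{\em Algorithmica}, vol.~29, pp.~262--306, 2001.

\bibitem{shayevitz}
O.~Shayevitz,
``A symbolic dynamical system approach to lossy source coding with feedforward,''
arXiv:1001.3486, 2010.

\bibitem{weissman}
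T.~Weissman and N.~Merhav,
``On competitive prediction and its relation to rate-distortion theory,''
{\em IEEE Trans. Inf. Theory}, vol.~49, no.~12, pp.~3185--3194, 2003.

\bibitem{martinian}
E.~Martinian and G.~W. Wornell,
``Source coding with fixed lag side information,''
in {\em Proc. 42nd Allerton Conference}, 2004, arXiv:cs/0410008.

\bibitem{pm}
O.~Shayevitz and M.~Feder,
``Optimal feedback communication via posterior matching,''
{\em IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011, arXiv:0909.4828.

\bibitem{li}
C.~T. Li and A.~El Gamal,
``An efficient feedback coding scheme with low error probability for discrete memoryless channels,''
{\em IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015, arXiv:1311.0100.

\bibitem{rpm}
O.~Shayevitz and M.~Feder,
``A simple proof for the optimality of randomized posterior matching,''
arXiv:1507.08929, 2015.

\bibitem{mesa}
D.~A. Mesa, R.~Ma, S.~K. Gorantla and T.~P. Coleman,
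``Construction and analysis of posterior matching in arbitrary dimensions via optimal transport,''
arXiv:1901.02523, 2019.

\bibitem{variants}
O.~Shayevitz,
``Posterior matching variants and fixed-point elimination,''
in {\em Proc. 47th Allerton Conference}, 2009.

\bibitem{waeber}
R.~Waeber, P.~I. Frazier and S.~G. Henderson,
``Bisection search with noisy responses,''
{\em SIAM J. Control Optim.}, vol.~51, no.~3, 2013.

\bibitem{shannon}
C.~E. Shannon,
``Certain results in coding theory for noisy channels,''
{\em Information and Control}, vol.~1, pp.~6--25, 1957.

\end{thebibliography}

\end{document}
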